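# HOW FAR CAN A MONOTONISED KERNEL HAZARD RATE ESTIMATOR BE UNDERSMOOTHED?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A kernel estimator of hazard rate can be made increasing by tilting the weights of the data. We ask what happens when the bandwidth $h$ is so small that the untilted estimator is far from monotone. We use the Normal kernel and a power divergence with index in $[0,1]$, and assume that near a compact interval the density is positive and smooth and the hazard rate has positive derivative. First, $L_1$ consistency has a sharp threshold, at $h=\pi^{-1}(2/27)^{1/2}(\log n)^{3/2}/(nf_{\min})$, where $f_{\min}$ is the least value of the density on the interval. Below it, no choice of weights gives a consistent increasing estimator. Secondly, for $n^{-1+\epsilon}\le h\le n^{-1/3-\epsilon}$ the $L_1$ error has exact order $(nh)^{-1}+(h/n)^{1/4}$, up to logarithmic factors. Thus there is a range in which further undersmoothing improves accuracy. Neither result holds for the Epanechnikov kernel, which is inconsistent whenever $nh^2\to0$.

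KEYWORDS. Bandwidth, biased bootstrap, consistency, increasing hazard rate, power divergence, spacings, spectral gap.

SHORT TITLE. Undersmoothing and tilting.

## 1. INTRODUCTION

Gifford, Gijbels, Hall and Huang (2001), referred to below as GGHH, made a kernel hazard rate estimator monotone by changing the weights of the data as little as possible. This is an instance of the biased bootstrap of Hall and Presnell (1999). For related methods see Hall and Huang (2001), Carroll, Delaigle and Hall (2011) and Du, Parmeter and Racine (2013).

In their simulations GGHH found that the constraint was often easier to impose after the bandwidth had been reduced. Their theory does not reach small bandwidths, however. Their existence theorem needs $nh^3\to\infty$, and their convergence rates need $h$ to be at least of order $n^{-1/4}$. In that range, if the true hazard rate has positive derivative, the weights are eventually not changed at all. Tilting has work to do throughout the interval only when $h$ falls to about $n^{-1/3}$ or below. We know of no analysis of a tilted estimator there.

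Two guesses suggest themselves. An ordinary kernel density estimator is $L_1$ consistent if and only if $h\to0$ and $nh\to\infty$ (Devroye, 1983), and one might expect a correct constraint to leave this intact. One might also expect that, as smoothing is withdrawn, the error settles at the order $n^{-1/3}$ of Grenander-type estimators (Durot, 2007). That is the order found for isotonised kernel estimators with $h\asymp n^{-1/3}$ by van der Vaart and van der Laan (2003). The faster rate $n^{-2/5}$ is obtained for smooth isotonic estimators by taking $h\asymp n^{-1/5}$; see Groeneboom and Jongbloed (2013) and Lopuhaä and Musta (2019).

We show that both guesses are wrong. With the Normal kernel, consistency requires $nh$ to be at least an explicit multiple of $(\log n)^{3/2}$. And below $n^{-1/3}$ the error is, up to logarithms, of the size associated with an ordinary kernel estimator whose bandwidth is $(nh)^{-1/2}$, a quantity that grows as $h$ shrinks. The second effect recalls double descent and self-induced regularisation in overparametrised regression (Belkin, Hsu, Ma and Mandal, 2019; Bartlett, Montanari and Rakhlin, 2021). Here it is produced by an inequality constraint.

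## 2. METHODOLOGY

**2.1. The estimator.** Let $X_1,\dots,X_n$ be a random sample with density $f$, survival function $G=1-F$ and hazard rate $\lambda=f/G$. For a probability vector $p$ put
$$\hat f(x|p)=h^{-1}\sum_ip_iK\Big(\frac{x-X_i}h\Big),\qquad \hat G(x|p)=\int_x^\infty\hat f(u|p)\,du,\qquad\hat\lambda(x|p)=\frac{\hat f(x|p)}{\hat G(x|p)}.$$
Call $p$ *feasible* if $\hat\lambda(\cdot|p)$ is nondecreasing on a given compact interval $\mathcal I$. Up to a constant factor, the power divergence $D_\rho(p)$ equals $\sum_i\varphi(np_i)$, where
$$\varphi(1)=\varphi'(1)=0,\qquad\varphi''(w)=w^{\rho-2}.$$
Let $\hat p$ minimise it over feasible $p$, and write $\hat f,\hat G,\hat\lambda$ for the resulting estimators.

For the Normal kernel $\hat p$ always exists, since every $p$ close to a point mass is feasible. The feasible set need not be convex, and our results apply to every global minimiser. The next two subsections are heuristic and are not used in the proofs.

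**2.2. The effect of gaps.** If the data leave a gap of length $\Delta$, the flattest arrangement of mass near it is a comb with spacing $\Delta$. After Normal smoothing, a ripple of size $\exp(-2\pi^2h^2/\Delta^2)$ remains. An increasing function cannot ripple, so it must climb by that amount, and the climbs accumulate.

There are about $n^{1-t}$ gaps of length $t\log n/(nf)$. If $h=\kappa(\log n)^{3/2}/(nf)$, they force a total climb of $n^{1-t-2\pi^2\kappa^2/t^2}$. The exponent is negative for all $t>0$ exactly when $2\pi^2\kappa^2>4/27$. The critical gaps have $t=2/3$, so they are not the longest ones.

**2.3. Smoothing by the constraint.** Put $b=(nh)^{-1/2}$. The error $e$ of the tilted density is roughly $\xi-m'$, where $\xi$ is the untilted error and $m$ is a smoothed Lagrange multiplier. The multiplier and the slack in the constraint have disjoint supports, but their local averages behave as though $m\,(s+e')\approx b^2$, where $s=G\lambda'$. Linearising gives $e-(b/s)^2e''\approx\xi$. So $e$ is the noise smoothed with a bandwidth of order $b$.

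## 3. THEORETICAL PROPERTIES

Assume that $f$ has two bounded derivatives on an open interval containing $\mathcal I$, that $f>0$ and $\lambda'>0$ on $\mathcal I$, that $K$ is the standard Normal density, that $0\le\rho\le1$, and that $h=h(n)\to0$ is nonrandom. Call these conditions (C). Put
$$f_{\min}=\min_{\mathcal I}f,\qquad\kappa_n=\frac{nhf_{\min}}{(\log n)^{3/2}},\qquad\kappa_0=\frac1\pi\Big(\frac2{27}\Big)^{1/2}.$$

**Theorem 3.1.** *Assume conditions* (C).

(a) *If $\liminf\kappa_n>\kappa_0$, then $\int_{\mathcal I}|\hat\lambda-\lambda|\to0$ in probability.*

(b) *If $\limsup\kappa_n<\kappa_0$, then there exists $c>0$ such that, with probability tending to 1, $\int_{\mathcal I}|\hat\lambda(\cdot|p)-\lambda|\ge c$ for every feasible $p$.*

Remark 3.1: *A correct constraint can destroy consistency.* If $nh\to\infty$ and $\limsup\kappa_n<\kappa_0$, the untilted estimator is consistent and the tilted one is not. Part (b) does not involve the distance measure.

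Remark 3.2: *Choice of kernel.* For the Epanechnikov kernel, used in the numerical work of GGHH, the conclusion of part (b) holds whenever $nh^2\to0$. This is proved in Appendix A.

Next we give the size of the error. Put $r_n=(nh)^{-1}+(h/n)^{1/4}$.

**Theorem 3.2.** *Assume conditions* (C), *and that $n^{-1+\epsilon}\le h\le n^{-1/3-\epsilon}$ for some $\epsilon>0$. Then there exists $C>0$ such that, with probability tending to 1,*
$$(\log n)^{-C}\,r_n\le\int_{\mathcal I}|\hat\lambda-\lambda|\le(\log n)^C\,r_n .$$

Remark 3.3: *Size of $h$.* Let $h=n^{-\alpha}$. For $\alpha<1/3$ the uniform weights are feasible with probability tending to 1, and the classical bound $h^2+(nh)^{-1/2}$ applies. Theorem 3.2 supplies the last two columns below, up to logarithms.

| $\alpha$ | $(0,\frac15]$ | $[\frac15,\frac13)$ | $(\frac13,\frac35]$ | $[\frac35,1)$ |
|---|---|---|---|---|
| Error | $n^{-2\alpha}$ | $n^{-(1-\alpha)/2}$ | $n^{-(1+\alpha)/4}$ | $n^{-(1-\alpha)}$ |

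The exponent $2/5$ is therefore reached a second time, at $\alpha=3/5$. There the untilted estimator has error of order $n^{-1/5}$, and the tilted Epanechnikov estimator is inconsistent.

Remark 3.4: *Limitations.* We do not treat $\kappa_n\to\kappa_0$, the rate at $\alpha=1/3$, or the exact logarithmic factors. The lower bound $(nh)^{-1}$ is derived from a short stretch at the left end of $\mathcal I$. The results are asymptotic and do not amount to a bandwidth recommendation.

## APPENDIX A: *Proof of Theorem 3.1*

The following conventions apply to both appendices. Without loss of generality $\mathcal I=[0,1]$. Let $L=\log n$ and let $k$ be the $N(0,h^2)$ density. Let $P,P_n,\hat P$ be the true, empirical and tilted empirical distributions, and write $P\psi=\int\psi\,dP$. Tildes denote untilted estimators, and $w_i=n\hat p_i$.

We write $A\prec B$, or $B\succ A$, if $A\le L^CB$ for some constant $C$ and all large $n$, and we use $O_\prec$ similarly. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The *spectrum* of a function is the support of its Fourier transform. Since $(w-1)^2/(w+1)\le C\varphi(w)$,
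$$P_n|w-1|\le C\{P_n\varphi(w)\}^{1/2}.\tag{A.1}$$

**A.1. Part (b).** Fix $\epsilon>0$ so small that $\frac13(1+\epsilon)^2(\kappa_n/\kappa_0)^2\le\frac13-3\epsilon$ for large $n$. Choose $J_1=[a_1,a_2]\subset(0,1)$ on which $f\le(1+\epsilon)f_{\min}$, and let $J$ be its middle third.

Put $\Delta=2L/(3nf_{\min})$ and divide $J$ into blocks of length $\Delta n^\epsilon$. The central interval of length $\Delta$ in a block is empty with probability at least $\frac12n^{-2(1+\epsilon)/3}$. These events are negatively correlated. By Chebyshev's inequality, with probability tending to 1 at least $n^{1/3-2\epsilon}$ of them occur.

Suppose that $p$ is feasible and $\int_{\mathcal I}|\hat\lambda(\cdot|p)-\lambda|<c$, with $c$ small. Monotonicity confines $\hat\lambda(\cdot|p)$ between two positive constants on $J_1$. Hence
$$g(x)=\frac{\hat f(x|p)}{\hat G(a_1|p)}=\hat\lambda(x|p)\exp\Big\{-\int_{a_1}^x\hat\lambda(\cdot|p)\Big\}$$
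also lies between positive constants there, and its total variation on $J_1$ is bounded. So on some block with empty central interval, centred at $z$ say, $g$ oscillates by only $O(n^{-1/3+2\epsilon})$.

Let $g_1$ be the part of $g$ contributed by data in $J_1$. Then $\int g_1\le2$. Also $g-g_1$ is negligible on $J$, because $k(x-y)\le\exp\{-|J|^2/(2h^2)\}\,k(a_1-y)$ for $y<a_1$ and $x\in J$, and similarly on the right.

We use a band-limited test function of the type studied by Logan (1983). The lowest Dirichlet eigenvalue of the interval $|\omega|<\pi(1+\epsilon)$ is less than $\frac14$. By Parseval's identity there is a real Schwartz function $\psi$, with spectrum in that interval, such that $T_0(x)=(\frac14-x^2)\psi(x)^2$ has positive integral. The function $T(x)=\Delta^{-1}T_0\{(x-z)/\Delta\}$ is nonpositive at every data point.

Define $R$ by $k*R=T$. On the spectrum of $T$ we have $\exp(h^2\omega^2/2)\le n^{1/3-3\epsilon}$. Fourier inversion and integration by parts give, for each fixed $j$,
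$$|R(x)|\prec n^{1/3-3\epsilon}\Delta^{-1}(1+|x-z|/\Delta)^{-j}.$$
Therefore
$$0\ge\frac{\sum_{X_i\in J_1}p_iT(X_i)}{\hat G(a_1|p)}=\int Rg_1=g(z)\int T_0+O_\prec(n^{-\epsilon}),$$
which is false for large $n$. This proves (b).

For Remark 3.2, define $g$ in the same way. Between consecutive knots $X_i\pm h$ we have $g''\le-2g/h^2\le-c_1/h^2$, while feasibility gives $g'\ge-C$. Over a knot interval of length $d$, therefore, $g$ rises by at least $c_1d^2/(2h^2)-Cd$. At most $2n+1$ such intervals make up $J_1$, so the total rise is at least $c_2/(nh^2)-C$. This contradicts boundedness of $g$ if $nh^2\to0$.

**A.2. Part (a).** We first show that several neighbouring gaps are no worse than one gap of the same total length. This is a constructive counterpart of Babenko's (1984) bound for the set on which a trigonometric polynomial with zero mean is nonnegative. The change of variable is a Boole transformation.

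**Lemma A.1.** *Let $E$ be a finite union of intervals of total length $t$, and let $\epsilon>0$. There is a function $v_E\ge0$, bounded by a constant depending only on $\epsilon$, which vanishes on $E$ and is such that $v_E-1$ has spectrum in $|\omega|\ge\Omega=2\pi/\{(1+\epsilon)t\}$.*

*Proof.* The function $H(z)=\exp\int_E(y-z)^{-1}dy$ is real rational, maps the upper half-plane to itself, is negative inside $E$, and equals $1-t/z+O(z^{-2})$ at infinity. So $\Theta=\frac t2(1+H)/(1-H)$ maps the upper half-plane to itself, satisfies $|\Theta|\le t/2$ on $E$, and is asymptotic to $z$. It follows that $\Theta(z)=z+c_0+\sum_jc_j/(x_j-z)$, with $c_0,x_j$ real and $c_j>0$.

For $j\ge1$, then, $e^{ij\Omega\Theta(z)}$ is $e^{ij\Omega z}$ times a bounded analytic function on the upper half-plane, and has spectrum in $[j\Omega,\infty)$. Take a smooth $V\ge0$, of fixed shape, with period $(1+\epsilon)t$ and mean 1, which vanishes on $[-t/2,t/2]$. Put $v_E=V\circ\Theta$ and expand $V$ in its Fourier series. ∎

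Choose $f_0<f_{\min}$ and $\kappa>\kappa_0$ such that $h\ge h_0=\kappa L^{3/2}/(nf_0)$ for large $n$. Let $\mathcal I_1$ be a small closed neighbourhood of $\mathcal I$ on which $f\ge f_0$. Fix $\epsilon$ so small that $A=2\pi^2\kappa^2(1+2\epsilon)^{-2}>4/27$. Then for some $\sigma>0$,
$$t+A/t^2\ge1+2\sigma\quad\text{for all }t>0.\tag{A.2}$$
Measure length in units of $\Delta=L/(nf_0)$, leaving the values of $f$ unchanged. The kernel $k_0$ with bandwidth $h_0$ then has Fourier transform $n^{-\kappa^2\omega^2/2}$.

*Step 1: Clusters.* Divide $\mathcal I_1$ into cells of length $\tau$, where $1/\tau$ is a large fixed integer. Link empty cells whose distance is less than $L^4$, and call a maximal linked union of empty cells a cluster. Any $j$ given cells are all empty with probability at most $n^{-j\tau}$. So for each $j\le1+1/\tau$ the expected number of linked runs of $j$ empty cells is $O_\prec(n^{1-j\tau})$. With probability tending to 1, every cluster $E$ has measure $t_E\le1$, and $O_\prec(n^{1-t})$ clusters have measure $t$.

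*Step 2: A density that avoids the clusters.* Take the indicator of the $2L^3$-neighbourhood of the convex hull of $E$, and convolve it $\lfloor L^2\rfloor$ times with the uniform density on $[-L,L]$. Call the result $\chi_E$. These functions have disjoint supports, and $\chi_E=1$ on $E$. Hence
$$v=1+\sum_E\chi_E(v_E-1)$$
is nonnegative, is bounded independently of $\tau$, and vanishes on all empty cells.

Define $s$ by $s(-\infty)=0$ and $s'=\sum_En^{\sigma-A/t_E^2}I_E$, where $I_E$ indicates the $L^4$-neighbourhood of the hull of $E$. By (A.2), $\sup s\prec n^{-\sigma}$. Let $q$ be the convolution of $(f+s)1_{\mathcal I_1}$ with the $N(0,L^2)$ density.

The transforms of $q$ and $\chi_E$ have negligible absolute integral outside any fixed neighbourhood of 0. So the transform of $q\chi_E(v_E-1)$, which is $O_\prec(1)$ everywhere, is negligible for $|\omega|\le2\pi/\{(1+2\epsilon)t_E\}$. Consequently $k_0*\{q\chi_E(v_E-1)\}$ and its derivative are $O_\prec(n^{-A/t_E^2})$. They are negligible at distances exceeding $4L^3$ from the hull of $E$, and within that distance the slope contributed by $s$ dominates them. On a fixed neighbourhood of $\mathcal I$, with derivatives taken in the original units, we obtain
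$$k_0*(qv)=f+o(1),\qquad\{k_0*(qv)\}'\ge f'-o(1).\tag{A.3}$$

*Step 3: Moving the mass to the data.* Let $\nu_0$ share the mass of $v\,dx$ in each nonempty cell equally among the data in that cell, and equal $v\,dx$ outside $\mathcal I_1$. Fix $\Omega_1>1$ with $\kappa^2(\Omega_1-1)^2\ge6$. Let $T$ be any real integrable function with spectrum in $[-\Omega_1,\Omega_1]$.

The Logvinenko–Sereda theorem (see Kovrijkine, 2001) states that if a set meets every interval of length $a$ in measure at least $a'>0$, then the integral of $|T|$ over that set is at least $c\int|T|$, where $c>0$ depends only on $a,a',\Omega_1$. For a fixed Schwartz probability density $\psi$ with spectrum in $[-1,1]$ we have $\psi*v=1+o(1)$ uniformly. Since $v$ is bounded, the theorem applies to $\{v\ge\frac12\}$, with constants independent of $\tau$. Thus $\int|T|v\ge c\int|T|$.

Replacing $v\,dx$ by $\nu_0$ changes the integrals of $T$ and $|T|$ by at most $C\tau\int|T'|\le C\tau\Omega_1\int|T|$. For small $\tau$, therefore,
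$$\Big|\int Tv-\int T\,d\nu_0\Big|\le C\tau\int|T|\,d\nu_0 .$$
The Hahn–Banach theorem gives $\nu=(1+g)\nu_0$, with $|g|\le C\tau$, such that $\int T\,d\nu=\int Tv$ for all such $T$. The measure $q(\nu-v\,dx)$ has variation $O(n)$ and negligible transform on $|\omega|\le\Omega_1-1$. Its convolutions with $k_0$ and $k_0'$ are thus $O(n^{-2})$, and (A.3) holds with $q\nu$ in place of $qv$.

*Step 4: The weights.* Put $p_i=\Delta q(X_i)\nu\{X_i\}+n^{-4}$ for $X_i\in\mathcal I_1$, and $p_i=1/n$ otherwise. By Chernoff's bound and Step 1, with probability tending to 1 all cell counts are $O_\prec(1)$, and all but $O(n^{1-c})$ cells have two further properties: their counts are within a factor $1\pm\tau$ of their means, and they are at least $L^4$ from the clusters and the ends of $\mathcal I_1$. Here $c>0$ may depend on $\tau$.

Data in those cells have $np_i=1+O(\tau)$. All data have $n^{-3}\le np_i\prec1$, and so $\varphi(np_i)\prec1$. After normalising $p$ we have $n^{-1}\sum\varphi(np_i)\le C\tau^2+o(1)$.

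Passing from $h_0$ to $h$ is a further Normal convolution, which preserves (A.3) on $\mathcal I$; for the distant contribution to the derivative, integrate by parts. Hence on $\mathcal I$,
$$\hat f'(\cdot|p)+\hat f(\cdot|p)^2/\hat G(\cdot|p)\ge G\lambda'-C\tau-o(1)>0,$$
and $p$ is feasible. Since $\tau$ is arbitrary, $P_n\varphi(w)\to0$ in probability. By (A.1) and $L_1$ consistency of $\tilde f$, we have $\int|\hat f-f|\to0$ in probability, which implies (a).

## APPENDIX B: *Proof of Theorem 3.2*

Put $b=(nh)^{-1/2}$ and $\delta=(hb)^{1/2}=(nb)^{-1/2}$, so that $r_n=b^2+\delta$. Both $b$ and $h/b$ are $O(n^{-\epsilon/2})$, so either absorbs any power of $L$. Unless stated otherwise, assertions hold outside events of negligible probability. Negligible additive terms are omitted.

Sections B.2–B.4 bound the Lagrange multiplier, using local energy estimates modelled on Caccioppoli's inequality. Sections B.5–B.7 compare the estimator with the solution of a stationary Gaussian problem.

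**B.1. Preliminaries.** Let $\Pi(x)=(\pi x)^{-1}\sin(2Lx/h)\exp\{-x^2/(2h^2)\}$. Its transform lies in $[0,1]$ and differs negligibly from 1 on $|\omega|\le L/h$. Let $\nu$ be a signed measure whose variation on unit intervals is bounded by a power of $n$, and let $u$ be $k*\nu$ or $k'*\nu$. Then $u=\Pi*u$ up to a negligible term. Differentiating $\Pi$ gives
$$|u^{(j)}(y+\zeta)|\prec h^{-j}(k*|u|)(y)\qquad(j\le2,\ \zeta\in\mathbb C,\ |\zeta|\le h/L).\tag{B.1}$$

By Bernstein's inequality, $|(P_n-P)(J)|\le Lhb$ for all intervals $J$ of length at most $h$ near $\mathcal I$. Integrating by parts on such intervals gives
$$|(P_n-P)\psi|\prec b\int(|\psi|+h|\psi'|),\tag{B.2}$$
simultaneously for all Lipschitz $\psi$ that are negligible away from $\mathcal I$.

A *weight* of width $\ell\ge hL^3$ and centre $z$ is a function $\eta(y)=\exp\{-(y-z)^2/(2\ell^2)\}$. It is negligible for $|y-z|>L\ell$, and elsewhere $|\eta'|\le L\eta/\ell$ and $k*\eta\le2\eta$. For $u=k*\nu$ we claim that
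$$|k'*(\eta\nu)-\eta u'|+h^{-1}|k*(\eta\nu)-\eta u|\prec\ell^{-1}\eta\;k*|u|,\tag{B.3}$$
with a power of $L$ that does not depend on $\ell$. Take $z=0$ and $\tau=\ell^2/(\ell^2+h^2)$. Completing the square gives, with $Y$ standard Normal,
$$\{k*(\eta\nu)\}(y)=\tau^{1/2}\eta(y)^\tau\,E\,u\{\tau y+i(1-\tau)^{1/2}hY\}.$$
Only $|y|\le L\ell$ and $|Y|\le L$ matter. There the argument of $u$ is within $2Lh^2/\ell$ of $y$, and $\tau^{1/2}\eta^\tau=\eta\{1+O(L^2h^2/\ell^2)\}$. Applying (B.1) to this identity and its derivative proves (B.3). When $\nu\ge0$, bounding $|k'(y-x)|\,|\eta(x)-\eta(y)|$ directly gives
$$|k'*(\eta\nu)-\eta u'|\prec\eta u/\ell.\tag{B.4}$$

Finally, put $t=\varphi'(w)$ and $e=(w-1)t$, and let $\Psi$ be the convex function $\Psi(y)=y^2/(1+|y|)$. We have $1-1/w\le t\le\log w$. Considering separately $w$ near to and far from 1, we find
$$\frac{(w-1)^2}{w+1}+\Psi(t)+|w-1-t|\le Ce,\qquad|t|+|w-1|\le C(e^{1/2}+e).\tag{B.5}$$
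Considering separately $|t|\ge y$, $|t|<y\le\frac14$ and $y>\frac14$, we find
$$|w-1|\,y\le e+C(1+w)\Psi(y)\qquad(y\ge0).\tag{B.6}$$

**B.2. The multiplier.** Let $u=k'*\nu$, where $\nu$ is a signed measure on $\mathcal I$ of variation at most 1. Applying (B.1) and (B.2) to $u$ and $|u|$ gives $|(P_n-P)u|\prec bP_n|u|$. By the minimax theorem there are numbers $v_i=O_\prec(b)$ for which
$$n^{-1}\sum_i(1+v_i)k'(x-X_i)-(k'*P)(x)$$
is negligible on $\mathcal I$. After normalisation these weights estimate $f'$, $f$ and $G$ uniformly consistently on $\mathcal I$, so they are feasible. Hence $P_n\varphi(w)\prec b^2$, and $|\hat G-G|\prec b$ near $\mathcal I$ by (A.1).

Fix a small $\theta>0$. Data with $|w_i-1|>\theta$ contribute $O_\prec(b^2)$ to $P_n|w-1|$. So on $\mathcal I$, $\hat\lambda-\lambda$ is $O(\theta)$ plus a function with $L_1$ norm $O_\prec(b^2)$ and supremum norm $O_\prec(b^2/h)$. Averaging on one side of $x$ and using monotonicity, we obtain, for some $\beta\prec b$,
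$$-C\theta-\frac{\beta^2}{x+h}\le\hat\lambda(x)-\lambda(x)\le C\theta+\frac{\beta^2}{1-x+h}.\tag{B.7}$$
Thus $\hat\lambda-\lambda=O(\theta)$ except on $\mathcal A_0=\{x\in\mathcal I:x+h\le\beta^2/\theta\}$ and $\mathcal A_1=\{x\in\mathcal I:1-x+h\le\beta^2/\theta\}$.

Define
$$q_x(y)=k'(x-y)+2\hat\lambda(x)k(x-y)-\hat\lambda(x)^2\int_x^\infty k(s-y)\,ds,$$
and $Q(x)=\hat Pq_x$. Then $Q=\hat f'+\hat\lambda\hat f=\hat G\hat\lambda'$. For every $p$, completing the square shows that $\sum p_iq_x(X_i)\le\hat G(x|p)\hat\lambda'(x|p)$. Therefore $\hat p$ also solves the *convex* problem with constraints $\sum p_iq_x(X_i)\ge0$, $x\in\mathcal I$.

Slater's condition holds for that problem. Indeed, for a small fixed $c$, some $X_j<-c$ has positive weight, and $q_x(X_j)<0$ on $\mathcal I$ because $\hat\lambda=O(1/h)$. Delete that weight, renormalise, and mix slightly with the uniform weights.

Since $\varphi'(0+)=-\infty$, all $w_i$ are positive. There are a finite measure $\mu\ge0$ on $\{x\in\mathcal I:Q(x)=0\}$ and a constant $a$ such that
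$$t_i=a+T(X_i),\qquad T=\int q_x\,d\mu(x).$$
As $\hat PT=0$, we have $a=P_n(wt)=\rho P_n\varphi(w)$, so $0\le a\prec b^2$. Put $m=k*\mu$, $M=\sup m$ and $N=\int(1+\hat\lambda^2)\,d\mu$. Then
$$t_i=-m'(X_i)+R(X_i),\qquad-N\le R\le a+2k*(\hat\lambda\mu).\tag{B.8}$$
Until $N$ has been bounded, the omitted negligible terms carry a factor $1+N$, which is harmless.

**B.3. Size of the multiplier.** *The ends of $\mathcal I$.* Let $Z$ be the part of $N$ that comes from $\mathcal A_0\cup\mathcal A_1$. The contribution of $\mathcal A_0$ is $O_\prec(b^2M)$. For $\mathcal A_1$, let $Lh\le d\le b$ and $\psi(y)=\exp(-|y-1-Lh|/d)$. Since $m$ is negligible beyond $1+Lh$, integration by parts gives
$$d^{-1}\int\psi m+\int\psi|m'|=2\int\psi\,(m')_- .$$
By (B.8), $(m')_-\le L+N$ at the data. So by (B.1) and (B.2) the right-hand side is at most $C(L+N)d+o(1)\int\psi|m'|$. Hence $\mu[1-d,1]\prec(1+N)d^2$, and this extends to $h\le d\le b$. Summing dyadically with (B.7),
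$$Z\prec b^2M+b^4(1+N).$$

*A global bound.* We have $P_ne=-P_nT$ and
$$P_nT=\int(k'*P+2\hat\lambda\tilde f-\hat\lambda^2\tilde G)\,d\mu-(P_n-P)m'.$$
The integrand is $G\{\lambda'-(\hat\lambda-\lambda)^2\}+o(1+\hat\lambda^2)$. Therefore $P_ne+N\prec Z+b\int|m'|$. On the other hand (B.2), (B.5) and (B.8) give
$$M\le\int|m'|\le CP_n|m'|\le C\{(P_ne)^{1/2}+P_ne+N+a\}.$$
It follows that $P_ne+N\prec b^2$, $M\prec b$ and $Z\prec b^3$. In particular $|R|\le Cm+O_\prec(b^2)+R_1$, where $R_1=2k*(\hat\lambda1_{\mathcal A_1}\mu)$ satisfies $(\hat P+P_n)R_1\le CZ$.

*A local bound.* Let $\eta$ have centre in $\mathcal I$ and width $\ell=L^{C_1}(b+M^{1/2})$. Put $\mathcal E=P_n(\eta e)$, $\mathcal M=\int\eta\,d\mu$ and $U=k'*(\eta\mu)$. We have $\int\eta Q\,d\mu=0$. Also $k'*P+\hat\lambda\hat f$ exceeds a positive constant off $\mathcal A_0$ and is bounded on it. So
$$c\mathcal M\le CZ+(P_n-P)U+P_n\{(w-1)U\}.$$
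By (B.2) and (B.4), the middle term is $O_\prec(b\int\eta|m'|+b\mathcal M/\ell)$. By (B.4) and (B.8), the last term is at most
$$-\mathcal E+CZ+L^CP_n\{\eta|w-1|(m/\ell+b^2)\}.$$
Use $|w-1|y\le\frac12e+C(1+w)y^2$, together with $(\hat P+P_n)(\eta m)\le C\int\eta(\hat f+\tilde f)\,d\mu\le C(\mathcal M+Z)$. This gives
$$\mathcal M+\mathcal E\prec b\int\eta|m'|+(b/\ell+M/\ell^2)\mathcal M+b^2\ell,$$
with a power of $L$ independent of $C_1$. As in the global bound,
$$\int\eta|m'|\le C\{(\ell\mathcal E)^{1/2}+\mathcal E+\mathcal M\}+O_\prec(b^2\ell).$$
For large $C_1$ we conclude that $\mathcal M+\mathcal E\prec b^2\ell$ and $\int\eta|m'|\prec b\ell$.

Centring $\eta$ at the maximum of $m$ gives $M\le C(\mathcal M/\ell+\int\eta|m'|)\prec b^2+bM^{1/2}$. Thus $M\prec b^2$ and $\ell\prec b$. For every interval $J$ of length $b$ within distance $2b$ of $\mathcal I$ we now have
$$P_n(e1_J)\prec b^3,\qquad\int_J|m'|+P_n(|w-1|1_J)+\int_J|\hat f-f|\prec b^2.\tag{B.9}$$
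Also $|R|\prec b^2$ on $(-\infty,1-b]$. By (B.9) and monotonicity,
$$|\hat\lambda-\lambda|+|\hat f-f|\prec b\quad\text{on }[b,1-b].\tag{B.10}$$

**B.4. Individual weights.** Now let $\eta$ have centre $z\in[2b,1-2b]$ and width $\ell=hL^{C_2}$. Put $\nu=\mu-m\,dx$, $U=k'*(\eta\nu)$, $\mathcal E=P_n(\eta e)$ and $Y=\int\eta\Psi(m')$. Since $\int\eta Q\,d\nu\le0$ and $\int\eta\,d|\nu|\prec b^2\ell$, we have $-(\hat P-P)U\prec b^2\ell$.

As $|m-k*m|\le Ch\,k*|m'|$, (B.3) gives
$$U=\eta m'-\eta\,k*m'+O_\prec(h/\ell)\,\eta V,\qquad V=k*k*|m'|.$$
The resulting terms are bounded as follows.

- By (B.2), $|(P_n-P)U|\prec b\int\eta|m'|$.
- By (B.8), $-(\hat P-P_n)(\eta m')=\mathcal E+O_\prec(b^2\ell)$.
- By (B.3) for the measure $\hat P-P_n$, and (B.10), $|(\hat P-P_n)(\eta\,k*m')|\prec b\int\eta|m'|$.
- By (B.6), Jensen's inequality and local boundedness of $\hat f+\tilde f$, $P_n(\eta|w-1|V)\le\mathcal E+CY$.

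Next apply (B.2) to $\eta\Psi(m')$, using (B.1), Jensen's inequality and $|\Psi'(x)y|\le C\{\Psi(x)+\Psi(y)\}$. This gives $Y\le CP_n\{\eta\Psi(m')\}\le C\mathcal E+O_\prec(b^4\ell)$.

For large $C_2$ we deduce $Y\prec b^2\ell+b\int\eta|m'|$. Since $\int\eta|m'|\le C\{(\ell Y)^{1/2}+Y\}$, it follows that $\int\eta|m'|\prec b\ell$. By (B.1) and (B.5),
$$|m'|\prec b,\qquad w_i-1=-m'(X_i)+O_\prec(b^2)\qquad\text{on }[2b,1-2b].\tag{B.11}$$

**B.5. Stability.** Write $\|g\|_\eta^2=\int\eta g^2/\int\eta$. Let $s$ lie between two positive constants and let $b\le\beta\prec b$. Consider functions $\xi_j$ and measures $\mu_j\ge0$, for $j=1,2$, bounded on unit intervals by a power of $n$. Put $m_j=k*\mu_j$ and $\gamma_j=\xi_j-m_j'$.

**Lemma B.1.** *There is a constant $C_3$ with the following property. Let $\eta$ have centre $z$ and width $B$, where $\beta L^{C_3}\le B\prec b$. Suppose that for $j=1,2$, within distance $3LB$ of $z$:*

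(i) *$m_j\le\beta^2$, and $\gamma_j^2$ has average at most $\beta^2$ on each interval of length $b$;*

(ii) *$S_j=s+k'*\gamma_j+k*\sigma_j+\varrho_j$ is nonnegative and vanishes $\mu_j$-almost everywhere, where $|\sigma_j|\prec b$ and $|\varrho_j|\prec b^2$.*

*Then $u=m_1-m_2$ satisfies*
$$\|u\|_\eta\prec b\|u'\|_\eta+b^3,\qquad\|u'\|_\eta\prec\|\xi_1-\xi_2\|_\eta+b^2.$$
*The term $b^3$ may be dropped if $\sigma_j=\varrho_j=0$.*

*Proof.* Put $\nu=\mu_1-\mu_2$. Let $\chi$ be a weight of width $\ell\in[\beta,B]$, centred within $LB$ of $z$. From $\int\chi S_1\,d\nu\le0$ we get
$$s\int\chi\,d\nu\le\int\gamma_1\,k'*(\chi\nu)+O_\prec(b^3\ell).$$
Exchanging the indices gives the corresponding lower bound. By (B.3) and (i), the $\chi$-average $\bar u$ of $u$ satisfies
$$|\bar u|\le C\beta\|u'\|_\chi+L^C(\beta/\ell)\|u\|_\chi+O_\prec(b^3).$$
The Gaussian Poincaré inequality gives $\|u\|_\chi\le|\bar u|+\ell\|u'\|_\chi$. Take $\ell=\beta L^{C+1}$, square, and average over the centre of $\chi$ with the $N(z,B^2-\ell^2)$ law. We obtain $\|u\|_\eta\le C\ell\|u'\|_\eta+O_\prec(b^3)$, where the last term is due only to $\sigma_j$ and $\varrho_j$.

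Next, $\int\eta(S_1-S_2)\,d\nu\le0$. With $d=\|\xi_1-\xi_2\|_\eta$, (B.3) turns this into
$$\|u'\|_\eta^2\le d\|u'\|_\eta+L^CB^{-1}(d+\|u'\|_\eta)\|u\|_\eta+O_\prec(b\|u\|_\eta+b^4).$$
Insert the first bound and take $C_3$ large. ∎

**B.6. The stationary problem.** Let $W$ be white noise on the circle $\mathbb T$ of length 1, extended periodically. Put $\xi=(f_0/n)^{1/2}\Pi*W$, where $f_0$ and $s$ lie between positive constants. Let $\gamma$ be the projection of $\xi$, in $L_2(\mathbb T)$, onto the set where $S=s+k'*\gamma\ge0$. In this subsection $\mu$ and $m=k*\mu$ refer to this problem, and $\|\cdot\|$ is the $L_2(\mathbb T)$ norm.

Slater's condition holds, so $\gamma=\xi-m'$ with $\mu\ge0$ carried by $\{S=0\}$. Then $s\mu(\mathbb T)=\langle\gamma,m'\rangle\le\|\xi\|^2$. Thus $m$ is determined by $\xi$ and is stationary, and $E\gamma=0$.

**Lemma B.2.** (a) $\min m\succ b^2$. (b) $\sup|k*\gamma|\prec\delta$. (c) *For each nonrandom smooth $\psi$, $|\langle m,\psi'\rangle|\prec bn^{-1/2}\|\psi'\|$.*

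*Proof.* We work on the event $\sup|\xi|\le L^2b$. From $\int\eta S\,d\mu=0$ and (B.4), with $M=\sup m$,
$$s\int\eta\,d\mu+\tfrac12\int\eta m'^2\le C\int\eta\xi^2+L^CM\ell^{-2}\int\eta\,d\mu .$$
Take $\ell=L^{C_1}(b+M^{1/2})$. As at the end of B.3, we obtain $M\prec b^2$ and $\int_Jm'^2\prec b^3$ whenever $|J|=b$. So condition (i) of Lemma B.1 holds everywhere.

For two inputs $\xi_1,\xi_2$ in this event, the projection property and the first part of Lemma B.1, averaged over centres, give
$$\max(\|\gamma_1-\gamma_2\|,\|m_1'-m_2'\|)\le\|\xi_1-\xi_2\|,\qquad\|m_1-m_2\|\prec b\|\xi_1-\xi_2\|.\tag{B.12}$$

We use Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) in the following form. Suppose that a functional $H(\xi)$ has polynomially bounded second moment, and is $\Lambda$-Lipschitz, up to a negligible additive error, outside a set of negligible probability. Then $|H-EH|\prec\Lambda n^{-1/2}$. To see this, apply the usual inequality to $\inf_{\xi'}\{H(\xi')+\Lambda\|\xi-\xi'\|\}$, the infimum being over the good set, and note that the covariance operator of $\xi$ has norm $O(1/n)$. Part (c) now follows from (B.12).

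For (a), choose $\Omega$ so that $\exp(-h^2\Omega^2/2)=L^3h/b$; then $h\Omega\asymp L^{1/2}$. Let $\zeta$ be the part of the Fourier series of $\xi$ with $\Omega\le|\omega|\le\Omega+(Lh)^{-1}$, and let $\zeta_1$ be the mean-zero solution of $k'*\zeta_1=\zeta$. Gaussian tail bounds give
$$\|\zeta\|^2\ge cb^2/L,\qquad\sup|\zeta_1|\le b^2/L^2,\qquad\sup|k'*\zeta|\le L^5.$$
Since $S$ and $\mu$ are nonnegative and $\int S=s$,
$$\|\zeta\|^2=\langle\zeta,\gamma+m'\rangle=-\langle\zeta_1,S\rangle-\int k'*\zeta\,d\mu\le sb^2/L^2+L^5\mu(\mathbb T).$$
Hence $Em=E\mu(\mathbb T)\succ b^2$. By (B.12) and the inequality $\sup u^2\le\|u\|^2+2\|u\|\|u'\|$, the functional $m(x)$ has Lipschitz constant $O_\prec(b^{1/2})$. It is therefore within $O_\prec\{b^2(h/b)^{1/2}\}$ of its mean. A union bound over a fine grid proves (a).

For (b), let $v$ and $v_1$ be rescalings of a fixed smooth probability density, supported on $[x,x+\delta]$ and $[x+b,x+2b]$ respectively. Let $g\ge0$ be the compactly supported primitive of $v-v_1$. Taylor expansion of $g$, and the identity $-yk'(y)=k(y)+h^2k''(y)$, give
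$$k'*(g\mu)=gm'+g'(m+h^2m'')+g_2,\qquad\|g_2\|\prec hb^2\delta^{-3/2}\le b^{3/2}.$$
Each of $gm'$, $h^2g'm''$, $v_1m$ and $v\{m-m(x)\}$ has norm $O_\prec(b^{3/2})$. Thus
$$\|k'*(g\mu)-m(x)v\|\prec b^{3/2}.$$
For two inputs, $\langle\gamma_1-\gamma_2,k'*(g\mu_1)\rangle=\int gS_2\,d\mu_1\ge0$. If both satisfy (a), it follows that $\langle\gamma_2-\gamma_1,v\rangle\prec b^{-1/2}\|\xi_1-\xi_2\|$, and likewise with the indices exchanged.

Concentration gives $|\langle\gamma,v\rangle|\prec(nb)^{-1/2}=\delta$, uniformly in $x$. The same bound then holds for $\langle k*\gamma,v\rangle$. Since $(k*\gamma)'\ge-s$ and $v$ has support of length $\delta$, (b) follows. ∎

**B.7. Completion.** By Komlós, Major and Tusnády (1975), the empirical process may be constructed so as to lie uniformly within $L^2n^{-1/2}$ of a Brownian bridge composed with $F$. On $\mathcal I$, write the increments of the latter as $f^{1/2}W$ minus a standard Normal multiple of $f$, where $W$ is white noise on $[0,1]$.

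Let $B=bL^{C_4}$ with $C_4$ large, and let $z$ range over a grid of spacing $B$ in $[4LB,1-4LB]$. Take $(\xi_2,\mu_2)$ from B.6, with $f_0=f(z)$ and $s=G(z)\lambda'(z)$. With $\mu$ and $m$ again as in B.2, put
$$\mu_1=f(z)\mu,\qquad\gamma_1=\Pi*(\hat P-P),\qquad\xi_1=\gamma_1+f(z)m'.$$
Within $3LB$ of $z$, (B.11) and (B.2) give $\Pi*(\hat P-P_n)=-f(z)m'+O_\prec(b^2)$. The coupling gives $\Pi*(P_n-P)=\xi_2+O_\prec(b^2+n^{-1/2})$. Hence $|\xi_1-\xi_2|\prec b^2+n^{-1/2}$ there.

Condition (i) holds by (B.11), with $\beta$ independent of $C_4$. Condition (ii) holds with $S_1=Q$, by (B.10), on taking
$$\sigma_1=f'+2\lambda(z)(f+\gamma_1)-\lambda(z)^2\hat P(\cdot,\infty)-s,\qquad\varrho_1=\hat G\{\hat\lambda-\lambda(z)\}^2.$$
Since $\hat f-f=k*\gamma_1+O(h^2)$, Lemma B.1 yields
$$\|\hat f-f-k*\gamma_2\|_\eta+b^{-1}\|f(z)m-m_2\|_\eta\prec b^2+n^{-1/2}.\tag{B.13}$$

*Upper bound.* Use (B.13) and Lemma B.2(b) near the grid, and (B.9) on the two end strips. As $n^{-1/2}=\delta b^{1/2}$, we get $\int_{\mathcal I}|\hat f-f|\prec r_n$.

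By (B.8), $|w_i-1|\prec b^2$ when $X_i<-Lh$. With (B.9) this gives $|\hat G(0)-G(0)|\prec b^2+n^{-1/2}$. The relations $\hat G(x)=\hat G(0)-\int_0^x\hat f=\hat G(0)\exp(-\int_0^x\hat\lambda)$ show that each of $\int_{\mathcal I}|\hat f-f|$ and $\int_{\mathcal I}|\hat\lambda-\lambda|$ is at most a constant times the other, plus $O_\prec(b^2+n^{-1/2})$. This proves the upper bound. It also gives $\sup_{\mathcal I}|\hat G-G|\prec r_n$.

*Lower bound from the interior.* Let $\psi_z$ be a rescaled smooth bump of height 1, supported on $|x-z|\le B/2$. Then
$$\langle k*\gamma_2,\psi_z\rangle=\langle\xi_2,k*\psi_z\rangle+\langle m_2,k*\psi_z'\rangle.$$
By Lemma B.2(c), the second term is at most $L^{-2}(B/n)^{1/2}$ in absolute value if $C_4$ is large. The first is centred Normal with variance of order $B/n$. By Markov's inequality, with probability tending to 1 it exceeds $L^{-1}(B/n)^{1/2}$ in absolute value for at least half the grid points. Summing and using (B.13),
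$$\delta\prec\int_{\mathcal I}|\hat\lambda-\lambda|+b^2+n^{-1/2}.\tag{B.14}$$

*Lower bound from the left end.* Apply (B.13) and Lemma B.2(a) at the first grid point. There is $x_1$, with $0<x_1\prec b$, such that $(k*m)(x_1)\succ b^2$. Put $\psi=k*1_{[-b,x_1]}$. By (B.5), (B.8), (B.9) and (B.2),
$$\int_{-b}^{x_1}(\hat f-\tilde f)=P_n\{(w-1)\psi\}=-P_n(m'\psi)+O_\prec(b^3)=-f(0)\,(k*m)(x_1)+O_\prec(b^3).$$
Data in $[-Lh,Lh]$ contribute $O_\prec\{(hb^3)^{1/2}+b^3\}$ to $P_n|w-1|$, by (B.5) and (B.9). So $\int_{-b}^0|\hat f-\tilde f|$ is of that order. By Bernstein's inequality, so is $\int_0^{x_1}(\tilde f-f)$. These errors are smaller than $b^2$ by a power of $n$, and therefore $\int_0^{x_1}|\hat f-f|\succ b^2$.

Since $\int_0^{x_1}|\hat G-G|\prec br_n$ is also smaller than $b^2$ by a power of $n$, we obtain $\int_{\mathcal I}|\hat\lambda-\lambda|\succ b^2$. Together with (B.14), in which $n^{-1/2}=\delta b^{1/2}$ can be absorbed, this proves the lower bound. ∎
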